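\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{them}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Strong Abadie Condition Characterizes Metric Subregularity of Smooth Monotone Generalized Equations over Symmetric Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constraint qualifications at solution points characterize metric subregularity of generalized equations with subsmooth data, but subsmoothness fails already for scalar complementarity problems. We show that, in finite dimensions, monotonicity can take its place. Consider $0\in g(x)+N(Q,x)$ subject to $x\in A$, where $Q$ is the product of a Euclidean space and a symmetric cone, $g$ is $C^1$ and monotone on $Q$, and $A$ is subsmooth. We prove that metric subregularity is equivalent to a strong Abadie condition holding with one constant at all nearby solutions. Neither uniqueness nor strict complementarity is assumed. When $A$ is the whole space and the cone is an orthant, the ordinary Abadie condition at nearby solutions suffices. For KKT systems of $C^2$ convex programs over symmetric cones, including semidefinite programs, we obtain explicit necessary and sufficient conditions. The proofs rest on a secant property of multifunctions. For a semialgebraic multifunction, a weak form of this property holds if and only if metric subregularity under subsmooth constraints is determined by the solution set and the tangent cones of the constraint at the solutions.
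\end{abstract}

\section{Introduction}

Throughout the paper, $F:X\rightrightarrows Y$ is a multifunction with closed graph between Euclidean spaces, $A\subset X$ is closed and $b\in Y$. We study the generalized equation with constraint
$$
b\in F(x)\quad\mbox{subject to}\quad x\in A, \eqno{\rm (GEC)}
$$
whose solution set is denoted by $S$. It is \emph{metrically subregular} at $a\in S$ if, for some $\tau>0$,
\begin{equation}\label{ms}
d(x,S)\le\tau\big(d(b,F(x))+d(x,A)\big)\quad\mbox{for all $x$ near $a$}.
\end{equation}
This inequality is a statement about points outside $S$. Our question is when it can be decided by linearizing (GEC) at its solutions only.

For finitely many differentiable convex inequalities, Li \cite{Li} proved that a local error bound is equivalent to the Abadie constraint qualification (ACQ) at nearby feasible points. For convex (GEC), Zheng and Ng \cite{ZN07} characterized \eqref{ms} by the strong basic constraint qualification (strong BCQ), and Huang and Wei \cite{HW} gave tangential forms of this result. Convexity was relaxed to subsmoothness in \cite{ZN08,ZN09} and, for (GEC), by Huang, He and Wei \cite[Theorems 4.3 and 4.4]{HHW}, whose paper is our starting point. Tangential criteria under the Shapiro contact property appear in \cite{WTY}.

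Subsmoothness excludes the basic examples of generalized equations: complementarity problems, variational inequalities and Karush--Kuhn--Tucker (KKT) systems. Their graphs have corners, and the strong BCQ criterion is false for them. For instance, let $F(x)=x^2+N(\R_+,x)$, $b=0$ and $A=\R$. The Clarke normal cone to the graph at the origin is $\R^2$, so all the strong BCQs of \cite{HHW} hold at the only solution $0$, and yet \eqref{ms} fails.

For these problems the known results need other hypotheses. Affine problems over polyhedra are metrically subregular by Robinson's theorem \cite{Rob}. At an isolated solution the contingent derivative gives an exact test \cite{DR}; for conic KKT systems see Ding, Sun and Zhang \cite{DSZ}. Noncriticality of the multiplier characterizes the KKT error bound with an isolated primal solution in nonlinear programming \cite{IKS}. Mordukhovich and Sarabi \cite{MS} extended this to conic systems under additional calmness and closedness assumptions. For nonisolated solutions of conic programs, primal or dual error bounds are usually derived from strict complementarity or linear regularity \cite{CST,LHL}, and the error bound for the full KKT system can fail even when quadratic growth holds \cite{CST}.

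We use a strong ACQ, which is essentially the tangential condition of \cite[Theorem 3.2(ii)]{HHW} with the contingent derivative in place of the Clarke derivative. In Section 3 we show that it characterizes metric subregularity whenever $A$ is subsmooth and $F$ has a \emph{secant property}. For semialgebraic $F$ we then find the exact limit of this approach. Either the strong ACQ is a valid criterion for every subsmooth $A$, or no condition involving only $F$, $S$ and the tangent or normal cones of $A$ at the solutions is one (Theorem \ref{tame}).

Section 4 contains the main result, Theorem \ref{main}. If $Q$ is the product of a Euclidean space and a symmetric cone, and $g$ is $C^1$ and monotone on $Q$, then $g+N(Q,\cdot)$ has the secant property. We deduce an analogue of Li's theorem for $C^1$ monotone complementarity problems (Theorem \ref{ncp}). We also obtain an explicit characterization of the KKT error bound for $C^2$ convex programs over symmetric cones (Theorem \ref{kkt}). Both the primal and the dual solutions may be nonunique, and strict complementarity may fail. To the best of our knowledge these characterizations are new.

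\section{Preliminaries}

Products carry the Euclidean norm, and $B(a,\delta)$ is the ball with center $a$ and radius $\delta$. We write $T$ and $T_c$ for the contingent and Clarke tangent cones, $\hat N$ and $N_c$ for their polars, and $N$ for the normal cone of convex analysis, which is empty outside the set; see \cite{RW}. The contingent derivative $DF(u,b)$ is the multifunction whose graph is $T(\gph F,(u,b))$.

Subsmooth sets were introduced in \cite{ADT}. By \cite{ZN08}, $A$ is subsmooth at $a$ if and only if for every $\varepsilon>0$ there is $\delta>0$ such that
$$
\ip{v}{x-u}\le d(x,A)+\varepsilon\|x-u\|
$$
for all $x\in B(a,\delta)$, $u\in A\cap B(a,\delta)$ and $v\in N_c(A,u)$ with $\|v\|\le1$. We call $A$ \emph{subsmooth} if it is closed and subsmooth at each of its points. By polarity, $T(A,u)=T_c(A,u)$ then holds for all $u\in A$, and
\begin{equation}\label{sub}
d(x-u,T(A,u))\le d(x,A)+o(\|x-u\|)\quad\mbox{as } x\to a,\ u\to a,\ u\in A.
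\end{equation}

Put $Z:=F^{-1}(b)$. For $x,h\in X$ and $u\in Z$ define
$$
\rho(x):=d((x,b),\gph F),\qquad
\theta(u,h):=d\big((h,0),T(\gph F,(u,b))\big)=\liminf_{t\downarrow0}\frac{\rho(u+th)}{t}.
$$
The last equality is the usual formula for the distance to a contingent cone in finite dimensions. Both $\rho$ and $\theta(u,\cdot)$ are $1$-Lipschitz. We call a sequence $x_n\to a$ in $X\setminus S$ \emph{violating} if
$$
\rho(x_n)+d(x_n,A)=o(d(x_n,S)).
$$

\begin{lem}\label{viol}
{\rm (GEC)} is metrically subregular at $a$ if and only if there is no violating sequence.
\end{lem}

\begin{proof}
Since $\rho(x)\le d(b,F(x))$, the failure of \eqref{ms} for every $\tau$ gives a violating sequence. Conversely, assume \eqref{ms}. For $x$ near $a$, apply it at $x'$, where $(x',y')$ is a point of $\gph F$ nearest to $(x,b)$. This gives $d(x,S)\le(1+2\tau)\rho(x)+\tau d(x,A)$.
\end{proof}

Let $V$ be a Euclidean Jordan algebra with product $\circ$ and the trace inner product. Its cone of squares $K$ is called a \emph{symmetric cone}. Orthants, second-order cones, positive semidefinite cones and their products are of this form. The reader may keep in mind the symmetric matrices, where $x\circ y=(xy+yx)/2$. Put
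$$
\Omega_K:=\{(x,y)\in K\times K:\ip xy=0\}.
$$
We use the following standard facts \cite{FK,GST}.

\begin{itemize}
\item[(J1)] $K$ is self-dual, and $\ip{x\circ y}{v}=\ip{y}{x\circ v}$. For $v\in V$, the projections $v^+,v^-$ of $v,-v$ onto $K$ form the unique pair in $\Omega_K$ with difference $v$.
\item[(J2)] A Jordan frame $c_1,\dots,c_m$ gives an orthogonal Peirce decomposition $v=\sum_{i\le j}v_{ij}$, where $v_{ii}=v_ic_i$ and $v_i=\ip v{c_i}$. We put $v_{ji}:=v_{ij}$. Multiplication by $\sum_i\lambda_ic_i$ multiplies $v_{ij}$ by $(\lambda_i+\lambda_j)/2$.
\item[(J3)] For index sets $I,I'$, let $v_{II'}$ be the sum of the components with one index in $I$ and the other in $I'$. The elements $v_{II}$ form a subalgebra, which is closed under $v\mapsto v^\pm$. If $v\in K$, then $v_{II}\in K$ and $\|v_{ij}\|^2\le2v_iv_j$.
\item[(J4)] If $(x,y)\in\Omega_K$, then $x\circ y=0$. Moreover, $x=\sum_i\lambda_ic_i$ and $y=\sum_i\mu_ic_i$ in a common Jordan frame, with $\lambda_i,\mu_i\ge0$ and $\lambda_i\mu_i=0$.
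\item[(J5)] The orthogonal projection onto the span of a face of $K$ maps $K$ onto that face.
\end{itemize}
In the situation of (J4) we write
$$
\alpha:=\{i:\lambda_i>0\},\qquad \beta:=\{i:\lambda_i=\mu_i=0\},\qquad \gamma:=\{i:\mu_i>0\}.
$$
The next lemma is a form of the known formula for the directional derivative of the projection onto $K$. We include a short proof.

\begin{lem}\label{tan}
Let $(x,y)\in\Omega_K$. Then $(h,k)\in T(\Omega_K,(x,y))$ if and only if
\begin{equation}\label{t1}
x\circ k+y\circ h=0\quad\mbox{and}\quad(h_{\beta\beta},k_{\beta\beta})\in\Omega_K.
\end{equation}
The equation in \eqref{t1} is equivalent to
\begin{equation}\label{t2}
k_{\alpha\alpha}=k_{\alpha\beta}=0,\qquad h_{\beta\gamma}=h_{\gamma\gamma}=0,\qquad
\lambda_ik_{ij}+\mu_jh_{ij}=0\quad(i\in\alpha,\ j\in\gamma).
\end{equation}
Every tangent pair satisfies
\begin{equation}\label{t3}
\ip hk\le0,\qquad\|x\circ k\|^2=\|y\circ h\|^2\le\|x\|\,\|y\|\,|\ip hk|.
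\end{equation}
\end{lem}

\begin{proof}
The equivalence with \eqref{t2} follows from (J2). Let $(x+t_nh^n,y+t_nk^n)\in\Omega_K$ with $t_n\downarrow0$ and $(h^n,k^n)\to(h,k)$. By (J4),
$$
x\circ k^n+y\circ h^n+t_n\,h^n\circ k^n=0.
$$
In the limit we get \eqref{t2}. The element $c:=\sum_{i\in\beta}c_i$ satisfies $x\circ c=y\circ c=0$, so the same identity gives $\ip{h\circ k}{c}=0$. By (J2) and \eqref{t2}, this says $\ip{h_{\beta\beta}}{k_{\beta\beta}}=0$. Also $h_{\beta\beta},k_{\beta\beta}\in K$ by (J3). This proves \eqref{t1}.

Conversely, let $(h,k)$ satisfy \eqref{t1}, and put $v_t:=x-y+t(h-k)$. The curve $(v_t^+,v_t^-)$ is Lipschitz, lies in $\Omega_K$ and starts at $(x,y)$. Hence some tangent pair $(h',k')$ satisfies $h'-k'=h-k$. By \eqref{t2} and (J1), a pair satisfying \eqref{t1} is determined by its difference. So $(h',k')=(h,k)$.

Finally, only the components with $i\in\alpha$ and $j\in\gamma$ contribute to $\ip hk$ and to $x\circ k$. For them, $\|\lambda_ik_{ij}\|^2=-\lambda_i\mu_j\ip{h_{ij}}{k_{ij}}$. This gives \eqref{t3}.
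\end{proof}

\section{ACQ and strong ACQ for nonconvex (GEC)}

In this section we compare metric subregularity with the following constraint qualifications.

\medskip
{\it Let $z\in S$. We say that

{\rm(i)} {\rm (GEC)} has the ACQ at $z$ if every $h\in T(A,z)$ with $0\in DF(z,b)(h)$ belongs to $T(S,z)$;

{\rm(ii)} {\rm (GEC)} has the strong ACQ at $z$ with constant $\tau>0$ if
\begin{equation}\label{sacq}
d(h,T(S,z))\le\tau\big(d(0,DF(z,b)(h))+d(h,T(A,z))\big)\quad\forall h\in X;
\end{equation}

{\rm(iii)} {\rm (GEC)} has the strong ACQ around $a$ if \eqref{sacq} holds with one constant at all $z\in S$ near $a$.}

\medskip
We also use a version that tests only normal directions: there are $c,\delta>0$ such that
\begin{equation}\label{nor}
\theta(z,h)+d(h,T(A,z))\ge c\|h\|\qquad\forall z\in S\cap B(a,\delta),\ \forall h\in\hat N(S,z).
\end{equation}
The necessity of these conditions is routine; compare \cite[Proposition 4.1]{HHW}.

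\begin{pro}\label{nec}
Let $A$ be subsmooth and $a\in S$. Metric subregularity at $a$ implies the strong ACQ around $a$, and the latter implies \eqref{nor}.
\end{pro}

\begin{proof}
Assume \eqref{ms}. Let $z\in S$ be near $a$ and $k\in DF(z,b)(h)$. Choose $t_n\downarrow0$ and $(h_n,k_n)\to(h,k)$ with $b+t_nk_n\in F(z+t_nh_n)$. Since $T(A,z)=T_c(A,z)$,
$$
\limsup_n d(z+t_nh_n,A)/t_n\le d(h,T(A,z)).
$$
Applying \eqref{ms} at $z+t_nh_n$ and dividing by $t_n$, we obtain \eqref{sacq}.

Now assume \eqref{sacq}, and let $h\in\hat N(S,z)$, so that $d(h,T(S,z))=\|h\|$. Apply \eqref{sacq} to $h'$, where $(h',k')$ is a point of $T(\gph F,(z,b))$ nearest to $(h,0)$. We get $\|h\|\le(1+2\tau)\theta(z,h)+\tau d(h,T(A,z))$.
\end{proof}

For the converse we introduce the following properties.

\medskip
{\it Let $a\in Z$. We say that $F$ has the secant property at $(a,b)$ if
\begin{equation}\label{sec}
\rho(x_n)=o(\|x_n-u_n\|)\quad\Longrightarrow\quad\theta(u_n,x_n-u_n)=o(\|x_n-u_n\|)
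\end{equation}
for all sequences $u_n\to a$ in $Z$ and $x_n\to a$ with $x_n\ne u_n$. We say that $F$ has the short secant property at $(a,b)$ if \eqref{sec} holds for those sequences that also satisfy $\|x_n-u_n\|=o(\|u_n-a\|)$.}

\medskip
In words, a secant from a solution to an almost solution must almost solve the linearized equation. The $\mathcal L$-subsmoothness used in \cite{HHW} requires \emph{every} small secant of $\gph F$ issuing from $(u,b)$ to be almost Clarke tangent. It therefore implies the secant property.

\begin{lem}\label{key}
Let $A$ be subsmooth and assume \eqref{nor}. If $F$ has the secant property at $(a,b)$, there is no violating sequence. If $F$ has the short secant property at $(a,b)$, there is no violating sequence with $d(x_n,S)=o(\|x_n-a\|)$.
\end{lem}

\begin{proof}
Let $(x_n)$ be violating. Let $z_n$ be a point of $S$ nearest to $x_n$, and put $h_n:=x_n-z_n$. Then $z_n\to a$ and $0\ne h_n\in\hat N(S,z_n)$. In the second case, also $\|h_n\|=o(\|z_n-a\|)$. In either case \eqref{sec} and \eqref{sub} give $\theta(z_n,h_n)+d(h_n,T(A,z_n))=o(\|h_n\|)$, contrary to \eqref{nor}.
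\end{proof}

Lemmas \ref{viol} and \ref{key} and Proposition \ref{nec} give the following criterion.

\begin{them}\label{crit}
Let $a\in S$. Suppose that $A$ is subsmooth and $F$ has the secant property at $(a,b)$. Then metric subregularity at $a$, the strong ACQ around $a$, and condition \eqref{nor} are equivalent.
\end{them}

The next theorem shows that, for semialgebraic $F$, a secant property cannot be avoided by choosing a different constraint qualification.

\begin{them}\label{tame}
Let $\gph F$ be semialgebraic and $a\in Z$. The following are equivalent.

{\rm(i)} $F$ has the short secant property at $(a,b)$.

{\rm(ii)} For every subsmooth set $A$ containing $a$, {\rm (GEC)} is metrically subregular at $a$ if and only if it has the strong ACQ around $a$.

{\rm(iii)} Whenever two subsmooth sets $A_1,A_2$ containing $a$ give the same solution set $S$ and satisfy $T(A_1,z)=T(A_2,z)$ for all $z\in S$, {\rm (GEC)} is metrically subregular at $a$ for both or for neither.

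\noindent If {\rm(i)} fails, then {\rm(iii)} fails for two compact semialgebraic sets that coincide in a neighborhood of $S\setminus\{a\}$.
\end{them}

\begin{proof}
We use the Tarski--Seidenberg theorem and the curve selection lemma \cite{BCR}. We also use that a semialgebraic function $\psi$ on $(0,t_0)$ is $C^1$ for small $t$, and that $\psi$ and $\psi'$ have limits in $[-\infty,\infty]$ as $t\downarrow0$. Consequently, if $\psi(t)=O(t)$, then $\psi$ is $C^1$ up to $0$. If $\psi$ is bounded, applying this to $t\psi(t)$ gives $t\psi'(t)\to0$.

(i)$\Rightarrow$(ii). By Proposition \ref{nec}, only sufficiency needs proof, and we may use \eqref{nor}. Suppose that $(x_n)$ is violating. Passing to a subsequence, let $(x_n-a)/\|x_n-a\|\to w$. Since $d(x_n,S)\le\|x_n-a\|$, we have $\theta(a,w)=0$ and $w\in T(A,a)$. Thus $w\in T(S,a)$ by \eqref{sacq}. Since $\rho$ is semialgebraic and $w\in T_c(A,a)$,
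$$
R(t):=\rho(a+tw)+d(a+tw,A)=o(t).
$$
The function $\varphi(t):=d(a+tw,S)/t$ is continuous for $t>0$ and has lower limit $0$ at $0$.

Suppose its upper limit is positive. Then, for every large $n$, there is $t_n\in(0,1/n)$ with $\varphi(t_n)=1/n$ and $R(t_n)\le t_n/n^2$. The points $a+t_nw$ form a violating sequence excluded by Lemma \ref{key}. Hence $\varphi(t)\to0$. But then $d(x_n,S)=o(\|x_n-a\|)$, which the same lemma excludes.

(ii)$\Rightarrow$(iii). The strong ACQ involves only $F$, $S$ and the cones $T(A,z)$ with $z\in S$.

(iii)$\Rightarrow$(i). Suppose that (i) fails. For some $\varepsilon>0$, the point $(a,a,0)$ lies in the closure of the semialgebraic set of triples $(u,x,\delta)$ such that
$$
u\in Z,\quad0<\|x-u\|\le\delta\|u-a\|,\quad\rho(x)\le\delta\|x-u\|,\quad\theta(u,x-u)>\varepsilon\|x-u\|.
$$
Select a semialgebraic curve in this set tending to $(a,a,0)$, and parametrize it by $t=\|u-a\|\in(0,t_0]$. We shall decrease $t_0<1$ as needed. Write $x(t)=u(t)+\ell(t)h(t)$ with $\ell(t)>0$ and $\|h(t)\|=1$. Then
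$$
\ell(t)=o(t),\qquad\rho(x(t))=o(\ell(t)),\qquad\theta(u(t),h(t))>\varepsilon.
$$
With $u(0):=a$, the curve $u$ is $C^1$ on $[0,t_0]$, and $w:=u'(0)$ is a unit vector. Also $h(t)$ has a limit $h_0$, and $th'(t)\to0$. Since $u$ lies in $Z$, we have $\theta(u(t),\pm u'(t))=0$ for $0<t<t_0$. Hence $\|h(t)\mp u'(t)\|>\varepsilon$, and the unit vectors $w,h_0$ are linearly independent.

Put $\rho_t(s):=\rho(u(t)+sh(t))$. For each $t>0$ we have $\rho_t(s)\ge\varepsilon s$ for small $s\ge0$. Let $\sigma(t)$ be the first zero of $\rho_t$ in $(0,\ell(t)]$, or $\ell(t)$ if there is none. Then $\rho_t(\sigma(t))=o(\sigma(t))$. Define
$$
\delta_2(t):=(1-t)\sigma(t),\qquad
\delta_1(t):=\max\{s\in[0,\delta_2(t)]:\rho_t(s')\ge\varepsilon s'\ \ \forall s'\in[0,s]\}.
$$
These functions are positive, semialgebraic and $o(t)$. Extended by zero for $t\le0$, they are $C^1$. We may assume $\delta_2(t)\le t$ on $[0,t_0]$. With $h(0):=h_0$, set
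$$
A_j:=\{u(t)+sh(t):0\le t\le t_0,\ 0\le s\le\delta_j(t)\},\qquad j=1,2.
$$

We check that these compact semialgebraic sets are subsmooth. Take a $C^1$ function $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $y\in\{w,h_0\}^\perp$ put
$$
\Psi(t,s,y):=\begin{cases}u(t)+sh_0+s\chi(s/t)(h(t)-h_0)+y,&t>0,\\ a+tw+sh_0+y,&t\le0.\end{cases}
$$
The partial derivatives of the term containing $\chi$ are $O(\|h(t)-h_0\|+t\|h'(t)\|)$, uniformly in $s$. Thus $\Psi$ is a $C^1$ diffeomorphism near the origin. In these coordinates $A_j$ is given by
$$
0\le t\le t_0,\qquad0\le s\le\delta_j(t),\qquad y=0.
$$
Away from the origin, the gradients of the active constraints are uniformly linearly independent. At the origin, the Clarke normal cone consists of the vectors with nonpositive $t$-component. So every unit Clarke normal is a combination of active gradients, with uniformly bounded coefficients of the appropriate signs. This property is preserved by $\Psi$. Since $C^1$ functions are uniformly differentiable on compact sets, it implies subsmoothness.

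As $\rho_t>0$ on $(0,\delta_2(t)]$, both sets give the solution set $S=u([0,t_0])$. They coincide near each $u(t)$ with $t>0$, and $T(A_1,a)=T(A_2,a)=\R_+w$.

On $A_1$ we have $d(x,S)\le\rho(x)/\varepsilon$. Since $\rho$ is $1$-Lipschitz,
$$
d(x,S)\le\varepsilon^{-1}\rho(x)+(1+\varepsilon^{-1})d(x,A_1)\quad\forall x\in X,
$$
so (GEC) is metrically subregular for $A_1$. On the other hand, the points $x_t:=u(t)+\delta_2(t)h(t)\in A_2$ satisfy
$$
\rho(x_t)\le\rho_t(\sigma(t))+t\sigma(t)=o(\delta_2(t)).
$$
Since $\Psi^{-1}$ is Lipschitz, $d(x_t,S)$ is at least a fixed positive multiple of $\delta_2(t)$. By Lemma \ref{viol}, (GEC) is not metrically subregular for $A_2$.
\end{proof}

\noindent{\bf Remark 3.1.} Take $F(x)=x-C$, $a=0$ and $b=0$, so that \eqref{ms} is local linear regularity of the pair $C,A$. If $C$ is the set of $2\times2$ matrices of rank at most one, the short secant property holds, because $C$ is a closed cone and a smooth manifold away from $0$. The secant property fails, as ${\rm diag}(t,0)$ and ${\rm diag}(0,t)$ show. If
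$$
C=\{(x_1,x_2,t):x_1,x_2\ge0,\ x_1x_2=0\},
$$
the points $(t^2,0,t)$ and $(0,t^2,t)$ show that even the short secant property fails. Thus one complementarity condition and one free variable already rule out any criterion of the kind described in (iii).

\section{Applications to Metric Subregularity of Monotone Generalized Equations}

In this section $K\subset V$ is a symmetric cone, $X=Y=\R^d\times V$ with $d\ge0$, $Q:=\R^d\times K$, $b=0$ and
\begin{equation}\label{vi}
F(x):=g(x)+N(Q,x).
\end{equation}
We assume that $g:X\to X$ is $C^1$ and monotone on $Q$, that is, $\ip{g(x)-g(u)}{x-u}\ge0$ for all $x,u\in Q$. Peirce components of an element of $X$ refer to its $V$-part. Put
$$
\Omega:=\{(x,y)\in Q\times(\{0\}\times K):\ip xy=0\}.
$$
The graph of $F$ is the image of $\Omega$ under the diffeomorphism $(x,y)\mapsto(x,g(x)-y)$. Hence, for $u\in Z$,
\begin{equation}\label{df}
DF(u,0)(h)=\{\nabla g(u)h-k:(h,k)\in T(\Omega,(u,g(u)))\}.
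\end{equation}
A pair $(h,k)$ is tangent to $\Omega$ exactly when the $\R^d$-part of $k$ vanishes and the $V$-parts satisfy \eqref{t1}.

For $(x,y)\in\Omega$ and $u\in Z$, monotonicity gives
\begin{equation}\label{gap}
\ip uy+\ip x{g(u)}=-\ip{x-u}{y-g(u)}\le\|x-u\|\,\|g(x)-y\|,
\end{equation}
and both terms on the left are nonnegative. Applying such an inequality at a maximally complementary solution is a familiar device from interior point methods \cite{GY}. Bounding off-diagonal blocks by diagonal ones is central to Sturm's error bounds \cite{St}. We combine these ideas with a second application of \eqref{gap}, at the moving base point of the secant. This gives estimates that do not deteriorate when positive eigenvalues tend to zero.

\begin{them}\label{main}
The multifunction \eqref{vi} has the secant property at $(a,0)$ for every $a\in Z$. Consequently, if $A$ is subsmooth and $a\in S$, then {\rm (GEC)} is metrically subregular at $a$ if and only if it has the strong ACQ around $a$, and if and only if \eqref{nor} holds.
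\end{them}

\begin{proof}
Consider sequences satisfying the hypothesis of \eqref{sec}. We suppress the index $n$; all $O(\cdot)$ bounds are uniform in $n$. We may replace $x$ by the first component of a point of $\gph F$ nearest to $(x,0)$. Indeed, this moves $x$ by $o(\|x-u\|)$, and $\theta(u,\cdot)$ is $1$-Lipschitz. Thus there is $y$ with $(x,y)\in\Omega$ and
$$
e:=\|g(x)-y\|=o(r),\qquad\mbox{where } r:=\|x-u\|.
$$
Put $h:=x-u$ and $k:=y-g(u)$. Since $g$ is $C^1$,
\begin{equation}\label{lin}
k=\nabla g(u)h+o(r),\qquad\|k\|=O(r).
\end{equation}
We shall construct $(\tilde h,\tilde k)\in T(\Omega,(u,g(u)))$ within distance $o(r)$ of $(h,k)$. Take the frame $(c_i)$, the eigenvalues $\lambda_i,\mu_i$ and the sets $\alpha,\beta,\gamma$ given by (J4) for the $V$-parts of $(u,g(u))$. All of them depend on $n$.

\emph{Step 1: the diagonal.} Fix finitely many $u^1,\dots,u^s\in Z$ such that the $u^l$ span $\spn Z$ and the $g(u^l)$ span $\spn g(Z)$. Let $p,q\in K$ be the $V$-parts of $\sum_lu^l$ and $\sum_lg(u^l)$. Let $\Phi$ be the smallest face of $K$ containing $p$.

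The $V$-part of each $u^l$ lies in $\Phi$. Hence the $V$-part of every element of $Z$ lies in $K\cap\spn\Phi=\Phi$, and so $c_i\in\Phi$ for $i\in\alpha$. Since $p\in\ri\Phi$ and $\|c_i\|=1$, there is $\kappa>0$, independent of $n$, with $\kappa p-c_i\in K$ for $i\in\alpha$. In the same way, after enlarging $\kappa$, we have $\kappa q-c_j\in K$ for $j\in\gamma$.

Adding the inequalities \eqref{gap} for $u^1,\dots,u^s$, we now get $y_i=O(e)$ for $i\in\alpha$ and $x_j=O(e)$ for $j\in\gamma$. Inequality \eqref{gap} for $u$ itself gives $\lambda_iy_i\le er$ and $\mu_jx_j\le er$. Therefore
\begin{equation}\label{diag}
(\lambda_i+r)y_i=O(er)\quad(i\in\alpha),\qquad(\mu_j+r)x_j=O(er)\quad(j\in\gamma).
\end{equation}
For every index $l$ we also have
\begin{equation}\label{diag2}
0\le x_l\le\lambda_l+r,\qquad0\le y_l\le\mu_l+O(r).
\end{equation}

\emph{Step 2: the blocks that must vanish.} Let $i\in\alpha$ and $l\in\alpha\cup\beta$. Then $k_{il}=y_{il}$ and $\mu_l=0$. By (J3), \eqref{diag} and \eqref{diag2},
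$$
\|k_{il}\|^2\le2y_iy_l=O(er)=o(r^2).
$$
Likewise $\|h_{jl}\|=o(r)$ for $j\in\gamma$ and $l\in\beta\cup\gamma$. We set these components of $\tilde k$ and $\tilde h$ equal to zero.

\emph{Step 3: the mixed block.} Let $i\in\alpha$ and $j\in\gamma$, so that $h_{ij}=x_{ij}$ and $k_{ij}=y_{ij}$. If $\lambda_i\ge\mu_j$, then
\begin{align*}
\|k_{ij}\|^2&\le2y_i\big(\lambda_i+O(r)\big)=O(er),\\
\Big\|\frac{\mu_j}{\lambda_i}h_{ij}\Big\|^2&\le2\frac{\mu_j^2}{\lambda_i^2}(\lambda_i+r)x_j\le2(\mu_j+r)x_j=O(er).
\end{align*}
In this case we put $\tilde k_{ij}:=-(\mu_j/\lambda_i)h_{ij}$. If $\lambda_i<\mu_j$, then
\begin{align*}
\|h_{ij}\|^2&\le2(\mu_j+r)x_j=O(er),\\
\Big\|\frac{\lambda_i}{\mu_j}k_{ij}\Big\|^2&\le2\frac{\lambda_i^2}{\mu_j^2}\big(\mu_j+O(r)\big)y_i\le2\big(\lambda_i+O(r)\big)y_i=O(er),
\end{align*}
and we put $\tilde h_{ij}:=-(\lambda_i/\mu_j)k_{ij}$. In both cases the change is $o(r)$.

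\emph{Step 4: the degenerate block.} By (J3), $h_{\beta\beta}=x_{\beta\beta}$ and $k_{\beta\beta}=y_{\beta\beta}$ belong to $K$. In every Peirce component outside this block, one of $h,k$ is $o(r)$ by Steps 2 and 3, and the other is $O(r)$. The $\R^d$-part of $k$ is zero. Since $\ip hk\le0$ by the identity in \eqref{gap}, it follows that
$$
0\le\ip{h_{\beta\beta}}{k_{\beta\beta}}=o(r^2).
$$
Let $v:=h_{\beta\beta}-k_{\beta\beta}$, and put $\tilde h_{\beta\beta}:=v^+$ and $\tilde k_{\beta\beta}:=v^-$. The vectors $h_{\beta\beta}-v^+$ and $k_{\beta\beta}-v^-$ are equal. By (J1), their squared norm is
$$
\ip{h_{\beta\beta}-v^+}{k_{\beta\beta}-v^-}\le\ip{h_{\beta\beta}}{k_{\beta\beta}}=o(r^2).
$$

Let all remaining components of $(\tilde h,\tilde k)$ be those of $(h,k)$. Then $(\tilde h,\tilde k)=(h,k)+o(r)$, and this pair is tangent to $\Omega$ by Lemma \ref{tan}. By \eqref{df} and \eqref{lin},
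$$
\theta(u,h)\le\|\tilde h-h\|+\|\nabla g(u)\tilde h-\tilde k\|=o(r).
$$
This is the secant property. The second assertion follows from Theorem \ref{crit}.
\end{proof}

\noindent{\bf Remark 4.1.} Monotonicity cannot be dropped, even when $A=X$. Let $Q=\R\times\R_+$ and $g(t,y)=(y^2,t^2-y)$. Then $S=\R\times\{0\}$. At a solution $z\ne0$, the set $DF(z,0)(h)$ is empty unless $h_2=0$. At $z=0$, it is empty for $h_2<0$ and equals $\{(0,-h_2)\}$ for $h_2>0$. So the strong ACQ holds on $S$ with constant $1$. Nevertheless, for $t\ne0$ we have $d((t,t^2),S)=t^2$ and $F(t,t^2)=\{(t^4,0)\}$.

\medskip
From now on $A=X$, so that $S=Z$. This set is convex, being the solution set of a continuous monotone variational inequality. By Theorem \ref{main} and \eqref{df}, if metric subregularity fails at $a$, there are $z^n\to a$ in $S$ and a unit vector $h$ such that
\begin{equation}\label{fail}
\begin{gathered}
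h^n\to h\quad\mbox{for some } h^n\in N(S,z^n),\\
(\tilde h^n,\tilde k^n)\to(h,\nabla g(a)h)\quad\mbox{for some }(\tilde h^n,\tilde k^n)\in T(\Omega,(z^n,g(z^n))).
\end{gathered}
\end{equation}
For the orthant this allows us to dispense with the uniform constant.

\begin{them}\label{ncp}
Let $K=\R^m_+$, $A=X$ and $a\in S$. Then {\rm (GEC)} is metrically subregular at $a$ if and only if it has the ACQ at every solution near $a$. If $g$ is real analytic, the ACQ at $a$ alone is necessary and sufficient.
\end{them}

\begin{proof}
Necessity follows from Proposition \ref{nec}. For sufficiency we first describe $S$. By \eqref{gap}, $\ip u{g(z)}=0$ for all $u,z\in S$. So the indices of the orthant split into three disjoint sets:
$$
I_1:=\{i:u_i>0\mbox{ for some }u\in S\},\qquad I_2:=\{i:g_i(u)>0\mbox{ for some }u\in S\},
$$
and the set $I_0$ of the remaining ones. We call the indices of $\R^d$ free. Let $E:=\spn(S-a)$. For $v\in E$ and $z\in S$,
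\begin{equation}\label{E}
v_i=0\quad(i\in I_0\cup I_2),\qquad(\nabla g(z)v)_i=0\quad(i\notin I_2).
\end{equation}
In particular, $\ip v{\nabla g(z)v}=0$. The quadratic form of $\nabla g(z)$ is nonnegative, since $g$ is monotone on a convex set with interior. Hence
\begin{equation}\label{skew}
\nabla g(z)v=-\nabla g(z)^*v\qquad(v\in E,\ z\in S).
\end{equation}
Let $u,z\in S$, and let $e_i$ be a coordinate vector. Divide the inequality
$$
\ip{g(z+te_i)-g(u)}{z+te_i-u}\ge0
$$
by $t>0$, let $t\downarrow0$ and use \eqref{skew}. We obtain
\begin{equation}\label{conc}
g_i(u)\le g_i(z)+(\nabla g(z)(u-z))_i.
\end{equation}
Thus each $g_i$ is concave on $S$. Fix $z^\circ\in\ri S$. Then $z^\circ_i>0$ for $i\in I_1$, and $g_i(z^\circ)>0$ for $i\in I_2$.

Suppose that metric subregularity fails. Take the sequences in \eqref{fail}, and put $M:=\nabla g(a)$, $k:=Mh$ and $w:=z^\circ-a$. Passing to the limit in the description of the tangent cone to $\Omega$, we find:
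\begin{itemize}
\item $k_i=0$ for free $i$, and $h_i,k_i\ge0$ with $h_ik_i=0$ for $i\in I_0$;
\item $k_i\ge0$ for $i\in I_1$, with equality if $a_i>0$;
\item $h_i\ge0$ for $i\in I_2$, with equality if $g_i(a)>0$.
\end{itemize}
By \eqref{E} and \eqref{skew},
$$
0=\ip wk+\ip{Mw}h=\sum_{i\in I_1,\ a_i=0}w_ik_i+\sum_{i\in I_2,\ g_i(a)=0}(Mw)_ih_i.
$$
The coefficients $w_i$ in the first sum are positive, and so are the coefficients $(Mw)_i$ in the second, by \eqref{conc}. Hence $k_i=0$ on $I_1$ and $h_i=0$ on $I_2$. It follows that $0\in DF(a,0)(h+tw)$ for large $t$. The ACQ at $a$ now gives $h\in E$.

Fix $\varepsilon>0$ and put $v^n:=h+\varepsilon(z^\circ-z^n)\in E$. If $i\in I_1$ and $z^n_i=0$, then $\tilde h^n_i\ge0$. If $i\in I_2$ and $g_i(z^n)=0$, then $\tilde k^n_i\ge0$. Together with \eqref{fail} and \eqref{conc}, this shows that, for large $n$,
\begin{equation}\label{strict}
v^n_i>0\quad(i\in I_1,\ z^n_i=0),\qquad(\nabla g(z^n)v^n)_i>0\quad(i\in I_2,\ g_i(z^n)=0).
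\end{equation}
By \eqref{E} and \eqref{strict}, $0\in DF(z^n,0)(v^n)$. The ACQ at $z^n$ gives $v^n\in T(S,z^n)$.

If $g$ is analytic, the last conclusion needs no ACQ. Indeed, the functions $g_i$ with $i\notin I_2$ then vanish on all of $a+E$, so \eqref{strict} gives $z^n+tv^n\in S$ for small $t>0$.

In both cases $\ip{h^n}{v^n}\le0$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$, we obtain $h=0$, a contradiction.
\end{proof}

We turn to the convex conic program
\begin{equation}\label{cp}
\mbox{minimize } f(x)\quad\mbox{subject to}\quad G(x)\in K.
\end{equation}
Here $f:\R^d\to\R$ and $G:\R^d\to V$ are $C^2$, $f$ is convex, and $\ip\lambda{G(\cdot)}$ is concave for every $\lambda\in K$. Let $L(x,\lambda):=f(x)-\ip\lambda{G(x)}$. The KKT system is $0\in F(x,\lambda)$, with $F$ as in \eqref{vi} and
$$
g(x,\lambda):=(\nabla_xL(x,\lambda),G(x)).
$$
This map is monotone on $Q$. Let $a=(\bar x,\bar\lambda)$ be a KKT point. Then $S=P\times\Lambda$, where $P$ is the optimal set of \eqref{cp} and $\Lambda$ is the set of multipliers at $\bar x$. Fix $x^\circ\in\ri P$ and $\lambda^\circ\in\ri\Lambda$, and put
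$$
H:=\nabla^2_{xx}L(\bar x,\bar\lambda),\qquad J:=\nabla G(\bar x),\qquad E_P:=\spn(P-\bar x).
$$
Let $\Phi_P$ and $\Phi_\Lambda$ be the smallest faces of $K$ containing $G(x^\circ)$ and $\lambda^\circ$, respectively. Let $\Pi_P$ and $\Pi_\Lambda$ be the orthogonal projections onto their spans.

\begin{them}\label{kkt}
The KKT system of \eqref{cp} is metrically subregular at $(\bar x,\bar\lambda)$ if and only if the following three conditions hold.

{\rm(a)} If $H\xi=0$, $\bar\lambda\circ J\xi=0$ and $J\xi\in T(K,G(x^\circ))$, then $\xi\in E_P$.

{\rm(b)} If $J^*\eta=0$, $G(\bar x)\circ\eta=0$ and $\eta\in T(K,\lambda^\circ)$, then $\eta\in\spn\Phi_\Lambda$.

{\rm(c)} Every $x\in\bar x+E_P$ near $\bar x$ with $\Pi_PG(x)\in K$ belongs to $P$.

\noindent Condition {\rm(c)} holds automatically if $\bar x\in\ri P$, or if $f$ and $G$ are real analytic.
\end{them}

\begin{proof}
We begin with some consequences of concavity. For $x\in P$, write $x^\circ=sx+(1-s)x'$ with $x'\in P$ and $s\in(0,1)$. Then $G(x^\circ)-sG(x)\in K$, so $G(x)\in\Phi_P$. The same argument applies with any other point of $\ri P$ in place of $x^\circ$, and it also gives $\Lambda\subset\Phi_\Lambda$. Since $T(K,v)$ is the dual cone of $K\cap v^\perp$, we obtain
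\begin{equation}\label{tk}
T(K,G(x))\subset T(K,G(x^\circ))\quad(x\in P),\qquad T(K,\lambda)\subset T(K,\lambda^\circ)\quad(\lambda\in\Lambda),
\end{equation}
with equality on $\ri P$ and $\ri\Lambda$, respectively. Note also that $\Phi_P\perp\Phi_\Lambda$.

Differentiating along $P$ shows that
$$
\nabla G(x)E_P\subset\spn\Phi_P,\qquad\nabla^2_{xx}L(x,\bar\lambda)E_P=\{0\}\qquad(x\in P).
$$
Concavity gives $G(x)+\nabla G(x)(x'-x)-G(x')\in K$. Applying $\Pi_P$ and (J5), we get
\begin{equation}\label{face}
G(x)+\nabla G(x)(x'-x)\in\Pi_PG(x')+\Phi_P\qquad(x\in P,\ x'\in\bar x+E_P).
\end{equation}
Finally, by \eqref{df}, for $(x,\lambda)\in S$ the set $DF((x,\lambda),0)(\xi,\eta)$ consists of the vectors
\begin{equation}\label{dk}
\big(\nabla^2_{xx}L(x,\lambda)\xi-\nabla G(x)^*\eta,\ \nabla G(x)\xi-k\big)\quad\mbox{with }(\eta,k)\in T(\Omega_K,(\lambda,G(x))).
\end{equation}

\emph{Necessity.} By Proposition \ref{nec}, the strong ACQ holds around $a$.

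Let $\xi$ satisfy the hypotheses of (a). For $t\in(0,1]$ put $x_t:=\bar x+t(x^\circ-\bar x)\in\ri P$. By \eqref{tk}, $J\xi\in T(K,G(x_t))$. In a frame for the pair $(\bar\lambda,G(x_t))$, (J3) therefore gives $(J\xi)_{\beta\beta}\in K$. By Lemma \ref{tan}, $(0,J\xi)$ is tangent to $\Omega_K$ at this pair. The strong ACQ at $(x_t,\bar\lambda)$ and \eqref{dk} yield
$$
d(\xi,E_P)\le\tau\big\|\big(\nabla^2_{xx}L(x_t,\bar\lambda)\xi,\ \nabla G(x_t)\xi-J\xi\big)\big\|
$$
for small $t$. The right-hand side tends to $0$ with $t$, which proves (a).

Let $\eta$ satisfy the hypotheses of (b), and put $\lambda_t:=\bar\lambda+t(\lambda^\circ-\bar\lambda)$. In the same way, $(\eta,0)$ is tangent to $\Omega_K$ at $(\lambda_t,G(\bar x))$. Hence $0\in DF((\bar x,\lambda_t),0)(0,\eta)$. For small $t>0$ the ACQ gives $\eta\in T(\Lambda,\lambda_t)\subset\spn\Phi_\Lambda$.

For (c), let $x'\in\bar x+E_P$ be near $\bar x$ with $\Pi_PG(x')\in K$. Let $x$ be its projection onto $P$, and put $\xi:=x'-x\in E_P\cap N(P,x)$. By \eqref{face}, $G(x)+s\nabla G(x)\xi\in\Phi_P$ for $s\in[0,1]$. Thus $(0,\nabla G(x)\xi)$ is tangent to $\Omega_K$ at $(\bar\lambda,G(x))$, and $0\in DF((x,\bar\lambda),0)(\xi,0)$. The ACQ gives $\xi\in T(P,x)$. So $\xi=0$ and $x'\in P$.

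\emph{Sufficiency.} Suppose that metric subregularity fails. By \eqref{fail}, there are $(x_n,\lambda_n)\to a$ in $S$ and a unit vector $(\xi,\eta)$ with $H\xi=J^*\eta$, together with
\begin{gather*}
(\xi_n,\eta_n)\in N(P,x_n)\times N(\Lambda,\lambda_n),\qquad(\xi_n,\eta_n)\to(\xi,\eta),\\
(\tilde\eta_n,k_n)\in T(\Omega_K,(\lambda_n,G(x_n))),\qquad(\tilde\eta_n,k_n)\to(\eta,J\xi).
\end{gather*}
By \eqref{t3}, $\ip{\tilde\eta_n}{k_n}\le0$, while the limit of this sequence is $\ip\eta{J\xi}=\ip{H\xi}\xi\ge0$. So the limit is zero. As $H$ is positive semidefinite, $H\xi=0$ and $J^*\eta=0$. The second part of \eqref{t3} then gives
$$
\bar\lambda\circ J\xi=0,\qquad G(\bar x)\circ\eta=0.
$$
Since $k_n\in T(K,G(x_n))$ and $\tilde\eta_n\in T(K,\lambda_n)$, \eqref{tk} shows that $\xi$ and $\eta$ satisfy the remaining hypotheses of (a) and (b). Hence $\xi\in E_P$ and $\eta\in\spn\Phi_\Lambda$.

Fix $\varepsilon>0$, and put $v_n:=\xi+\varepsilon(x^\circ-x_n)\in E_P$ and $T_n:=T(\Phi_P,G(x_n))$. In this paragraph, balls and interiors are taken in $\spn\Phi_P$. By (J5), $\Pi_Pk_n\in T_n$. Since $\xi\in E_P$, we have $\nabla G(x_n)\xi-\Pi_Pk_n\to0$. As $G(x^\circ)\in\ri\Phi_P$, \eqref{face} shows that $T_n$ contains a ball centered at $\nabla G(x_n)(x^\circ-x_n)$ with radius independent of $n$. For large $n$, therefore, $\nabla G(x_n)v_n$ is interior to $T_n$. Consequently $\Pi_PG(x_n+sv_n)\in\Phi_P$ for small $s>0$, and $x_n+sv_n\in P$ by (c). Thus $\ip{\xi_n}{v_n}\le0$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ gives $\xi=0$.

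Similarly, $\Pi_\Lambda\tilde\eta_n\in T(\Phi_\Lambda,\lambda_n)$ and $\Pi_\Lambda\tilde\eta_n\to\eta$. Since $\lambda^\circ\in\ri\Phi_\Lambda$, the vector $w_n:=\eta+\varepsilon(\lambda^\circ-\lambda_n)$ lies in $\ri T(\Phi_\Lambda,\lambda_n)$ for large $n$. Moreover, $J^*w_n=0$ and
$$
\Lambda=\{\lambda\in\Phi_\Lambda:J^*\lambda=\nabla f(\bar x)\}.
$$
Hence $\lambda_n+sw_n\in\Lambda$ for small $s>0$, and $\ip{\eta_n}{w_n}\le0$. As before, $\eta=0$. This contradicts $\|(\xi,\eta)\|=1$.

It remains to prove the last assertion. Condition (c) is trivial if $\bar x\in\ri P$. If $f$ and $G$ are analytic, the identities $f=f(\bar x)$ and $\Pi_PG=G$ extend from $P$ to $\bar x+E_P$. A point as in (c) is then feasible and optimal.
\end{proof}

For linear conic programs the criterion is symmetric in the primal and dual data.

\begin{coro}
Let $f$ be linear and $G$ affine, and let $W$ be the range of $J$. The KKT system of \eqref{cp} is metrically subregular at $(\bar x,\bar\lambda)$ if and only if
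\begin{align*}
\{v\in W\cap T(K,G(x^\circ)):\bar\lambda\circ v=0\}&\subset\spn\Phi_P,\\
\{\eta\in W^\perp\cap T(K,\lambda^\circ):G(\bar x)\circ\eta=0\}&\subset\spn\Phi_\Lambda.
\end{align*}
\end{coro}

\begin{proof}
Here $H=0$ and (c) holds. If $J\xi\in\spn\Phi_P$, then $G(x^\circ+s\xi)\in\Phi_P$ for small $|s|$. The point $x^\circ+s\xi$ is then feasible and complementary to $\bar\lambda$, hence optimal. So $E_P=J^{-1}(\spn\Phi_P)$, and the two inclusions are conditions (a) and (b).
\end{proof}

\noindent{\bf Remark 4.2.} For the semidefinite cone, $\bar\lambda\circ v=0$ means $\bar\lambda v=0$, and $v\in T(K,G(x^\circ))$ means that $v$ is positive semidefinite on $\ker G(x^\circ)$. Once $E_P$ and the ranges of $G(x^\circ)$ and $\lambda^\circ$ are known, conditions (a) and (b) therefore concern homogeneous linear matrix inequalities built from derivatives at the one point $(\bar x,\bar\lambda)$. If $P$ and $\Lambda$ are singletons, they become the second-order sufficient condition and the strict Robinson constraint qualification, in agreement with \cite{DSZ}.

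\end{document}
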